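# Beyond the feasible set: Minimax identification of physical parameters under unknown bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonalized kernels give the parameters of an incomplete physical model a well-defined target, the canonical parameter. This work determines how accurately that target can be estimated from $T$ samples when the noise is bounded and does not vanish. The discrepancy lies in a reproducing kernel Hilbert space of Sobolev order $s>d/2$ in $d$ variables, and the inputs may be generated in closed loop. The noise is symmetric, and its mass within a distance $v$ of its bound grows regularly as $v^\alpha$, with $0<\alpha<2$. The minimax error is shown to decay with exponent $\min\{(2s+d)/(2\alpha s+2d),\,s/d\}$. When $2\alpha s^2>d^2$, the upper and lower bounds match up to constants at confidence $1-1/T$. The optimal rate is polynomially faster than both $T^{-1/2}$ and the width of the set-membership feasible set. It is attained by convex programming, without knowledge of the noise law, its bound, the exponent $\alpha$, or the input distribution. The estimator corrects a preliminary fit by the smallest random shift that makes its residuals symmetric. The upper bounds extend to models that are nonlinear in the parameters.

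**Keywords:** Kernel methods; physics-encoded identification; bounded noise; minimax estimation; set-membership identification; closed-loop data

## 1 Introduction

A physical model augmented with a data-driven correction can predict well even when its parameters have no meaning, since the correction may absorb part of the physics. Donati, Novara, Dabbene, and Mammarella [1] remove this ambiguity by requiring the correction to be orthogonal to the physical model over an operating domain. The resulting *canonical parameter* is the $L^2$ target of computer-model calibration [2,3].

It remains to understand how well this parameter can be learned from a long, noisy experiment. In [1], the feasible parameter set is proved to converge when the noise bound tends to zero, and a linear estimator is proved optimal against worst-case energy-bounded noise. Neither result gives the attainable accuracy under random noise of fixed amplitude, although the simulations in [1] show the feasible set shrinking in that setting.

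The literature suggests two answers. In calibration, the rate is $T^{-1/2}$, and it is efficient under Gaussian noise [2]. In parametric identification with bounded noise, the feasible set can shrink faster [4,5], and its rate $1/T$ is minimax optimal for linear systems [6]. We show that, with bounded symmetric noise and a nonparametric discrepancy, neither $T^{-1/2}$ nor the size of the feasible set describes the best achievable accuracy.

The closest results concern boundary regression. There, a function of smoothness $s$ is estimated at the rate $r_T$ defined in (1) below; see [7,8]. For its integrals, Reiß and Selk [9] obtain the optimal rate $T^{-(s+1/2)/(s+1)}$. Their regression model has one variable, Hölder smoothness $s\le1$, equispaced inputs, and one-sided errors with a density jump whose height enters the estimator. Earlier two-stage constructions appear in [10,11], and Last and Molchanov [12] treat general hulls of Poisson processes whose intensity is known on the hull. These estimators remove the bias by counting observations near the boundary. In identification, neither the law of the inputs nor that of the noise is available to calibrate such a count.

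Define
$$
r_T\doteq T^{-\frac{s}{\alpha s+d}},\qquad R_T\doteq T^{-\frac{s+d/2}{\alpha s+d}}. \tag{1}
$$
The contributions are the following. First, we prove that the weighted mean of a signal observed in *unknown* symmetric noise can be estimated with an error bounded by a modulus of the true noise law (Theorem 1). Second, we construct an estimator of the canonical parameter with error
$$O\big(\sqrt{\log T}\,R_T+(\log T/T)^{s/d}\big)$$
at confidence $1-1/T$, in every dimension, for every $s>d/2$, and with inputs that may depend on past noise (Theorem 2). A variant needs no regularity of the noise law, and both extend to nonlinear parametrizations. Third, we prove that the first term is sharp and that the second is sharp up to its logarithm, even for estimators that know the noise law (Theorem 3). Fourth, we show that the feasible set has width at least of order $r_T$ (Proposition 1). For the static example of [1] with full coverage, where $d=1$, $s=2$, and $\alpha=1$, the comparison is as follows.

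| Quantity | Order, up to logarithms |
|---|---|
| Error of the linear estimators of [1] | at least $T^{-1/2}$ |
| Width of the feasible set, with the exact noise bound | at least $T^{-2/3}$ |
| Minimax error, with known or unknown noise law | $T^{-5/6}$ |

Several ingredients have precedents. Minimum-variance symmetrizers were studied in [13], and a least-variance principle was used for deconvolution with unknown symmetric errors in [14]. Moduli of continuity for functionals go back to [15]. Recursively built weights were used in [16] to debias linear regression with adaptive data. The random bumps in the first lower bound follow [9,10].

**Outline.** Section 2 states the problem. Section 3 develops residual symmetrization, and Section 4 applies it to identification. Section 5 proves the lower bounds. Section 6 addresses the implementation, and Section 7 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $v_+=\max\{v,0\}$, $[a]$ for the unit mass at $a$, and $*$ for convolution. Powers $v_+^a$ vanish for $v\le0$. With $q\doteq\lceil s\rceil-1$, the space $C^s$ consists of the functions whose derivatives of order $q$ are $(s-q)$-Hölder. The positive constants $c,C$ may change from line to line. These constants, and the threshold implicit in "large $T$", depend only on the quantities in the assumptions and on the discrepancy bound $\beta$. Minimizers are chosen measurably.

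## 2 Orthogonal model embedding with persistent noise

Consider $T=2n$ samples
$$
y_t=\bar g(x_t)+e_t,\qquad t=1,\dots,T, \tag{2}
$$
a physical basis $f:\Omega\to\mathbb R^{n_\theta}$ on $\Omega=[0,1]^d$, and a reference weight $\rho\ge0$. Samples with $x_t\notin\Omega$ are discarded.

**Assumption 1 (geometry and kernel).** The functions $f$ and $\rho$ are bounded and Borel, $f$ is continuous outside a null set, and $G\doteq\int_\Omega ff^\top\rho\succ0$. The reproducing kernel Hilbert space (RKHS) $\mathcal H$ is $H^s(\Omega)$, with an equivalent norm, for some $s>d/2$.

This covers the Matérn kernel of order $s-d/2$ and allows discontinuous bases, such as Coulomb friction. Following [1], let
$$
\varphi\doteq G^{-1}f\rho,\qquad \vartheta_\rho(g)\doteq\int_\Omega\varphi g,\qquad \mathcal H_\perp\doteq\{\delta\in\mathcal H:\vartheta_\rho(\delta)=0\}. \tag{3}
$$
Then $\int_\Omega\varphi f^\top=\mathbf I$. Set $\bar\varphi\doteq\sup|\varphi|$. The canonical parameter is $\theta_\rho\doteq\vartheta_\rho(\bar g)$, and $\Delta_\perp\doteq\bar g-f^\top\theta_\rho$. The prior information is
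$$
\bar g\in\mathcal G_\beta\doteq\{f^\top\theta+\delta:\ \theta\in\mathbb R^{n_\theta},\ \delta\in\mathcal H_\perp,\ \|\delta\|_{\mathcal H}\le\beta\}.
$$
We also consider the *Hölder variant*, in which $C^s(\Omega)$ replaces $\mathcal H$ throughout. Set $s'=s-d/2$ in the RKHS case and $s'=s$ in the Hölder variant.

**Assumption 2 (excitation).** The pairs $(x_t,e_t)$ are adapted to a filtration $(\mathcal A_t)$. The noise $e_t$ has law $P$ and is independent of $\sigma(\mathcal A_{t-1},x_t)$. For a known $p_0>0$ and every Borel set $A\subseteq\Omega$,
$$\Pr(x_t\in A\mid\mathcal A_{t-1})\ge p_0|A|.$$

The inputs may thus depend on past outputs and on the system, and need not be stationary. If a trajectory satisfies the inequality only over several steps, it can be subsampled.

**Assumption 3 (tight symmetric noise).** The law $P$ is symmetric and supported in $[-\varepsilon,\varepsilon]$. For some $\alpha\in(0,2)$, $c_0>0$, and $v_0\in(0,\varepsilon]$,
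$$\Phi(v)\doteq P\big((\varepsilon-v,\infty)\big)\ge c_0v^\alpha,\qquad 0<v\le v_0.$$

The sharp result for the RKHS ball uses one further condition.

**Assumption 4 (regular edge).** For a signed measure $m$ on $(0,v_0]$ of total variation at most $1/2$,
$$
\Phi(v)=2c_0\Big(v^\alpha+\int(v-w)_+^\alpha\,m(dw)\Big),\qquad 0<v\le v_0. \tag{4}
$$
If $\alpha>1$, then $P$ has a density bounded by a constant $c_1$.

Any finite $m$ is admissible after reducing $v_0$. For $\alpha=1$, condition (4) holds for every density that has bounded variation near the edge and a positive limit there. Examples are the uniform and truncated Gaussian laws.

For general $\alpha$, it holds if the density at $\varepsilon-v$ is $v^{\alpha-1}L(v)$, with $L\in C^2$ and $L(0)>0$. Indeed, convolution with $v_+^{1-\alpha}$ shows that one can take $m(dv)=K''(v)\,dv/K'(0)$, where
$$K(v)=v\int_0^1u^{\alpha-1}(1-u)^{1-\alpha}L(uv)\,du.$$
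Condition (4) also implies $\Phi(v)\le Cv_+^\alpha$ for all $v$.

## 3 Residual symmetrization

The error of a preliminary fit is much smaller than the noise, but its weighted mean is what separates the fitted parameter from $\theta_\rho$. This section estimates that mean.

### 3.1 Smallest symmetrizer

Suppose that $z_t=h_t+e_t$ and $w_t\in[0,1]$ are observed for $t=1,\dots,n$. Each $e_t$ has law $P$ and is independent of the $\sigma$-field $\mathcal B_t$ generated by $(w_i,h_i)_{i\le t}$ and $(e_i)_{i<t}$. Let
$$
M_0\doteq\frac1n\sum_tw_t[h_t],\qquad \bar w\doteq\frac1n\sum_tw_t,\qquad \mu\doteq\frac1n\sum_tw_th_t.
$$
For a finite positive measure $\nu$ on $\mathbb R$, write $\nu^+(u)=\nu((u,\infty))$ and $\nu^-(u)=\nu((-\infty,-u))$, and define
$$
\operatorname{asym}(\nu)\doteq\sup_{u\ge0}\Big|\sqrt{\nu^+(u)}-\sqrt{\nu^-(u)}\Big|.
$$
Let $\|\nu\|_2^2\doteq\int a^2\,\nu(da)$, and let $\|\nu\|_\infty$ be the supremum of $|a|$ over the support of $\nu$. For $k\in\{2,\infty\}$, the *modulus* of $P$ is
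$$
\omega_k(r,\tau)\doteq\sup\Big\{\Big|\int a\,M(da)\Big|:\ M\ge0,\ M(\mathbb R)\le1,\ \|M\|_k\le r,\ \operatorname{asym}(M*P)\le\tau\Big\}.
$$

Fix $\sigma\in(0,1]$ and $\eta\in(0,1)$. Let $U$ be the uniform law on $[-\sigma,\sigma]$, and set
$$
\hat\nu\doteq\frac1n\sum_tw_t[z_t]*U,\qquad \Gamma\doteq\frac\sigma n\mathbb Z\cap[-3n,3n],\qquad L\doteq\log\frac{28n^3}{\sigma\eta},\qquad \tau\doteq5\sqrt{L/n}.
$$

**Definition 1 (smallest symmetrizer).** Let $\hat D$ minimize $\|D\|_k$ over the probability measures on $\Gamma\cap[-n,n]$ such that
$$
\Big|\sqrt{(\hat\nu*D)^+(u)}-\sqrt{(\hat\nu*D)^-(u)}\Big|\le3\tau,\qquad u\in\Gamma,\ u\ge0. \tag{5}
$$
The estimate of $\mu$ is $\hat\mu\doteq-\bar w\int a\,\hat D(da)$, or zero if (5) is infeasible.

No information on $P$ or on the size of the $h_t$ enters this definition.

**Theorem 1 (adaptation to the noise law).** *Let $P$ be any symmetric law on $[-\varepsilon,\varepsilon]$, and let $|h_t|+\varepsilon\le n$ almost surely. With probability at least $1-\eta$,*
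$$|\hat\mu-\mu|\le\omega_k\big(2\|M_0\|_k+\sigma,\ 6\tau\big).$$

**Proof.** Let $\nu\doteq M_0*U*P$.

*Step 1: concentration of the tails.* Fix $u\in\Gamma$ and a sign. Then $X\doteq n\hat\nu^\pm(u)$ is a sum of variables $X_t\in[0,1]$, and
$$Y\doteq n\nu^\pm(u)=\sum_t\mathbb E[X_t\mid\mathcal B_t].$$
For $|\lambda|\le1$,
$$\mathbb E[e^{\lambda X_t}\mid\mathcal B_t]\le\exp\big((\lambda+\lambda^2)\,\mathbb E[X_t\mid\mathcal B_t]\big).$$
Markov's inequality for the associated supermartingale gives $\lambda(X-Y)\le\lambda^2Y+L$, except with probability $e^{-L}$. Take a union bound over $\lambda=\pm2^{-i}$ with $0\le i<n$, the two signs, and the at most $7n^2/\sigma$ points of $\Gamma$. The total failure probability is at most $\eta$.

If $Y\ge L$, choose $|\lambda|$ between $\frac12\sqrt{L/Y}$ and $\sqrt{L/Y}$, which gives $|X-Y|\le3\sqrt{LY}$. Otherwise, $|\lambda|=1$ gives $|X-Y|\le2L$. In both cases, $|\sqrt X-\sqrt Y|\le3\sqrt L$.

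The tails of $\hat\nu$ and $\nu$ are Lipschitz with constant $1/(2\sigma)$, and so are the tails of their convolutions with probability measures. A displacement of at most $\sigma/n$ therefore changes their square roots by at most $(2n)^{-1/2}$. Since $\hat\nu$ and $\nu$ are supported in $[-n-1,n+1]$, it follows that $|\sqrt{\hat\nu^\pm}-\sqrt{\nu^\pm}|\le\tau$ on all of $\mathbb R$.

*Step 2: convolution preserves the bound.* For any probability measure $D$, we have $(\nu*D)^\pm(u)=\int\nu^\pm(u\mp a)\,D(da)$, and likewise for $\hat\nu$. The triangle inequality in $L^2(D)$ gives
$$
\Big|\sqrt{(\hat\nu*D)^\pm(u)}-\sqrt{(\nu*D)^\pm(u)}\Big|\le\tau, \tag{6}
$$
simultaneously for all $u$ and $D$.

*Step 3: comparison with the reflected signal.* The case $\bar w=0$ is trivial. Otherwise, let $D_0$ be the reflection of $M_0/\bar w$ about the origin. The measure $\nu*D_0$ is symmetric, so that $\operatorname{asym}(\hat\nu*D_0)\le2\tau$ by (6). Rounding $D_0$ toward zero onto $\Gamma$ adds at most $\sqrt{2/n}\le\tau$ to this quantity and does not increase $\|D_0\|_k$. Hence, (5) is feasible and $\|\hat D\|_k\le\|D_0\|_k$.

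The same Lipschitz bound extends (5) to $\operatorname{asym}(\hat\nu*\hat D)\le4\tau$. Let $M\doteq M_0*U*\hat D$. By (6), $\operatorname{asym}(M*P)\le6\tau$. The measure $M$ has mass $\bar w\le1$ and first moment $\mu-\hat\mu$. Finally, $\sqrt{\bar w}\,\|D_0\|_2=\|M_0\|_2$ and $\|D_0\|_\infty=\|M_0\|_\infty$, so Minkowski's inequality gives $\|M\|_k\le2\|M_0\|_k+\sigma$. The claim follows from the definition of $\omega_k$. $\square$

### 3.2 Modulus of the noise law

Theorem 1 allows the analysis to use test functions that depend on $P$, although the estimator does not.

**Lemma 1 (modulus bounds).**

*(i) For every symmetric $P$ on $[-\varepsilon,\varepsilon]$, every $r$ with $\Phi(r)>0$, and $0<\tau\le1$,*
$$\omega_\infty(r,\tau)\le10\,\lceil\log_2(2/\tau)\rceil\,\frac{\tau r}{\sqrt{\Phi(r)}}.$$

*(ii) Under Assumptions 3 and 4, for $0<r\le v_0/2$,*
$$\omega_2(r,\tau)\le C\big(\tau r^{1-\alpha/2}+r^2\big).$$

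**Proof.** Let $M$ be admissible in the definition of the modulus, and let $\nu=M*P$. Let $\psi$ be odd and continuously differentiable. If $\psi'$ is integrable or $\nu$ has compact support, then
$$
\Big|\int\psi\,d\nu\Big|=\Big|\int_0^\infty\psi'\,(\nu^+-\nu^-)\Big|\le\sqrt2\,\tau\int_0^\infty|\psi'|\sqrt{\nu^++\nu^-}. \tag{7}
$$

*(i)* For $0<\lambda\le1/r$, let $F(\lambda)=\int\sinh(\lambda a)\,M(da)$ and $\Psi=\int\exp(\lambda u)\,P(du)$. Symmetry of $P$ gives $\int\sinh(\lambda z)\,\nu(dz)=F(\lambda)\Psi$. By (7) and the Cauchy–Schwarz inequality,
$$
|F(\lambda)|\Psi\le\sqrt2\,\tau\Big(\int_0^{\varepsilon+r}\lambda e^{\lambda u}du\Big)^{1/2}\Big(\int e^{\lambda|z|}\nu(dz)\Big)^{1/2}\le2\tau e^{\lambda\varepsilon/2+\lambda r}\,\Psi^{1/2}.
$$
Since $\Psi\ge e^{\lambda(\varepsilon-r)}\Phi(r)$ and $F$ is odd, we obtain $|F(y/r)|\le9\tau\Phi(r)^{-1/2}$ for $|y|\le1$.

Let $K=\lceil\log_2(2/\tau)\rceil$. The Taylor polynomial of degree $K$ of $y\mapsto F(y/r)$ has error at most $\sum_{i>K}1/i!\le2^{1-K}\le\tau$ on $[-1,1]$. It is therefore bounded there by $10\tau\Phi(r)^{-1/2}$. By Bernstein's polynomial inequality, its derivative at zero is at most $K$ times this bound in absolute value. That derivative is $r^{-1}\int a\,M(da)$.

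*(ii)* We construct a test function that is exactly unbiased for small shifts. The measure $\tilde m\doteq\sum_{i\ge0}(-m)^{*i}$ is supported in $[0,\infty)$, has total variation at most $2$, and satisfies $\tilde m*([0]+m)=[0]$. Let $j(v)=\min\{v,v_0\}^{1-\alpha}$ for $v>0$, and $j(v)=0$ otherwise.

The convolution $v_+^{1-\alpha}*v_+^\alpha$ is a positive multiple of $v_+^2$. Hence, by (4), there is a constant $c'>0$ such that
$$c'(j*\tilde m*\Phi)(v)=v_+^2/2,\qquad v\le v_0.$$
Fix an even smooth probability density supported in $[-1,1]$, let $\zeta_r$ be its rescaling to $[-r,r]$, and define
$$\chi\doteq c'\zeta_r*j*\tilde m,\qquad \psi(z)\doteq\chi(z-\varepsilon)-\chi(-z-\varepsilon).$$
For $e\sim P$ and $a\le v_0-r$,
$$\mathbb E\chi(a+e-\varepsilon)=(\chi'*\Phi)(a)=\int(a-v)_+\,\zeta_r(v)\,dv.$$
By symmetry, $\Lambda(a)\doteq\mathbb E\psi(a+e)$ equals $a$ for $|a|\le v_0/2$.

Moreover, $\sup_a\mathbb Ej(a+e)\le C$. For $\alpha\le1$, this holds because $j$ is bounded. For $\alpha>1$, the singularity of $j$ is integrable and $P$ has a bounded density. Thus $|\Lambda|\le C$, uniformly in $r$, and $|\Lambda(a)-a|\le Ca^2$ for all $a$. Consequently,
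$$\Big|\int a\,M(da)\Big|\le\Big|\int\psi\,d\nu\Big|+Cr^2.$$

It remains to bound (7). The function $(\zeta_r*j)'$ vanishes below $-r$ and satisfies
$$|(\zeta_r*j)'(v)|\le C(2r+v)^{-\alpha},\qquad v\ge-r.$$
This follows by differentiating $\zeta_r$ when $v\le2r$, and $j$ when $v>2r$. Since $\alpha<2$, we also have, for $v\ge-r$,
$$
\begin{aligned}
(\nu^++\nu^-)(\varepsilon+v)&\le C\int(|a|-v)_+^\alpha\,M(da)\\
&\le C(2r+v)^{\alpha-2}\int(|a|+2r)^2M(da)\le Cr^2(2r+v)^{\alpha-2}.
\end{aligned}
$$
The last bound decreases with $v$, and convolution with $\tilde m$ involves only shifts to the right. Since $\psi(z)=\chi(z-\varepsilon)$ for $z\ge0$, the right-hand side of (7) is at most
$$C\tau r\int_{-r}^\infty(2r+v)^{-1-\alpha/2}\,dv\le C\tau r^{1-\alpha/2}.\qquad\square$$

## 4 Identification by residual symmetrization

The first half of the data provides a preliminary fit, and the second half is used to correct it.

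For a dyadic $b\le1$, partition $\Omega$ into cubes $Q$ of side $b$, called cells, and define
$$\|g\|_b^2\doteq b^d\sum_Q\sup_Q|g|^2.$$
This norm dominates the $L^2$ norm, does not increase under refinement, and satisfies $\|g\|_\infty\le b^{-d/2}\|g\|_b$.

By polynomial approximation in Sobolev spaces [17] and the Sobolev embedding, each $\delta\in H^s(Q)$ is uniformly within $Cb^{s-d/2}|\delta|_{H^s(Q)}$ of a polynomial of degree at most $q$. Summing squares over the cells gives a piecewise polynomial $\pi_b\delta$ with
$$
\|\delta-\pi_b\delta\|_b\le Cb^s\|\delta\|_{\mathcal H},\qquad \|\delta-\pi_b\delta\|_\infty\le Cb^{s'}\|\delta\|_{\mathcal H}. \tag{8}
$$
In the Hölder variant, (8) is Taylor's theorem. Let $f_b$ equal, on each cell, the value of $f$ at its center. By dominated convergence, $\|f-f_b\|_b\to0$ as $b\to0$.

### 4.1 Preliminary fit

Let $\tilde g=f^\top\tilde\theta+\tilde\delta$ solve
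$$
\min_{g\in\mathcal G_\beta}\ \max_{t\le n,\ x_t\in\Omega}|y_t-g(x_t)|. \tag{9}
$$
Its error is $h\doteq\bar g-\tilde g=f^\top a+\delta_0$, where $a=\theta_\rho-\tilde\theta$, $\delta_0\in\mathcal H_\perp$, and $\|\delta_0\|_{\mathcal H}\le2\beta$.

**Lemma 2 (preliminary fit).** *Let Assumptions 1–3 hold and let $\bar g\in\mathcal G_\beta$. For large $T$, with probability at least $1-T^{-2}$:*

*(i) $\|h\|_b\le Cr_T$ for every dyadic $b\le T^{-1/(\alpha s+d)}$;*

*(ii) $\|h\|_\infty\le C(\log T)^{2/\alpha}\,T^{-s'/(\alpha s'+d)}$.*

**Proof.** Since $\bar g$ is admissible in (9), $|h(x_t)+e_t|\le\varepsilon$. Hence, $\pm h(x_t)\le\varepsilon\mp e_t$ at every sample used.

By equivalence of norms on polynomials, there is an integer $K=K(d,q)$ with the following property. If a cell $Q$ is divided into $K^d$ equal cubes, called bins, then every polynomial $\pi$ of degree at most $q$ oscillates by at most $\frac12\sup_Q|\pi|$ on each bin. For a bin $B$, let
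$$V_B^\pm\doteq\min\{\varepsilon\mp e_t:\ t\le n,\ x_t\in B\},$$
with $\min\emptyset=\infty$. Let $V_Q$ be the largest of these numbers over the bins of $Q$ and the two signs.

For some sign, $\pm\pi\ge\frac12\sup_Q|\pi|$ on a whole bin. Evaluating at the sample that attains $V_B^\pm$ gives $\frac12\sup_Q|\pi|\le V_Q+\sup_Q|h-\pi|$. Therefore,
$$
\sup_Q|h|\le2V_Q+3\sup_Q|h-\pi|. \tag{10}
$$
For $v\le v_0$, the events $\{x_t\in B,\ \pm e_t>\varepsilon-v\}$ are disjoint for distinct pairs $(B,\pm)$. By successive conditioning, any $j$ given pairs satisfy
$$
\Pr\big(V_B^\pm\ge v\text{ for all these pairs}\big)\le\exp(-c\,j\,nb^dv^\alpha). \tag{11}
$$

*(i)* It suffices to consider the largest allowed $b$, for which $nb^dr_T^\alpha\ge c$. There are $N_0=2K^db^{-d}$ pairs. By (11), all the $V_B^\pm$ are below $(\log T)^{2/\alpha}r_T$, except with probability $N_0\exp(-c\log^2T)$.

Let $\lambda_0$ be a sufficiently large constant. For $\lambda=2^i\lambda_0\le(\log T)^{2/\alpha}$, $i\ge0$, set $j=\lceil N_0/\lambda^3\rceil$. The probability that at least $j$ pairs have $V_B^\pm\ge\lambda r_T$ is at most
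$$\binom{N_0}{j}e^{-cj\lambda^\alpha}\le\big(e\lambda^3e^{-c\lambda^\alpha}\big)^j\le e^{-j}.$$
Here $j$ exceeds a positive power of $T$. Thus, except with probability $o(T^{-2})$,
$$b^d\sum_QV_Q^2\le b^dN_0r_T^2\Big(\lambda_0^2+\sum_\lambda\frac{4\lambda^2}{\lambda^3}\Big)\le Cr_T^2.$$
Applying (10) with $\pi=f_b^\top a+\pi_b\delta_0$ gives
$$\|h\|_b\le Cr_T+3|a|\,\|f-f_b\|_b.$$
Orthogonality gives $a=\vartheta_\rho(h)$, so that $|a|\le\bar\varphi\|h\|_b$. For large $T$, the last term is absorbed into the left-hand side. This proves (i) and $|a|\le Cr_T$.

*(ii)* Take the largest dyadic $b\le T^{-1/(\alpha s'+d)}$. By (11), $\max_QV_Q\le(\log T)^{2/\alpha}b^{s'}$, except with probability $o(T^{-2})$. Apply (10) with $\pi=\pi_b\delta_0$, and use (8) and $|a|\le Cr_T\le Cb^{s'}$. $\square$

### 4.2 Causal quadrature weights

The integral $\vartheta_\rho(h)$ must be replaced by a weighted sum over the inputs. Ordinary quadrature weights depend on future inputs and hence, in closed loop, on the current noise. The following recursion fixes each weight before the corresponding output is seen.

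On a cell $Q$, let $u_Q(x)$ list a basis of the polynomials of degree at most $q$ that is orthonormal for the uniform probability on $Q$. The number $B_0\doteq\sup_Q|u_Q|\ge1$ depends only on $d$ and $q$. Set
$$p_1\doteq\frac{3p_0}{4B_0^2},\qquad A\doteq\frac{16\bar\varphi}{p_1}.$$
Use cells of side $\ell$, the smallest dyadic number with $p_1n\ell^d\ge32B_0^2(1+s/d)\log T$.

Fix $j\in\{1,\dots,n_\theta\}$ and initialize $c_Q=\ell^{-d}\int_Q\varphi_ju_Q$ in each cell. Process the times $t=n+1,\dots,T$ in order. Call $t$ a *hit* in $Q$ if $x_t\in Q$ and $|c_Q^\top u_Q(x_t)|\ge|c_Q|/2$. At a hit, set
$$
\begin{gathered}
\lambda_t=\operatorname{sign}\big(c_Q^\top u_Q(x_t)\big)\min\Big\{\frac{|c_Q|}{2B_0^2},\ \frac{A}{n\ell^d}\Big\},\\
W_{t,j}=\ell^d\lambda_t,\qquad c_Q\leftarrow c_Q-\lambda_tu_Q(x_t).
\end{gathered} \tag{12}
$$
At all other times, set $W_{t,j}=0$. The vector $W_t\in\mathbb R^{n_\theta}$ depends only on $x_{n+1},\dots,x_t$.

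**Lemma 3 (causal quadrature).** *Let Assumptions 1 and 2 hold. Then:*

*(i) $|W_{t,j}|\le A/n$, and $\sum_{t:\,x_t\in Q}|W_{t,j}|\le4\bar\varphi\ell^d$ for every cell;*

*(ii) for large $T$, with probability at least $1-T^{-2}$, the matrix $J\doteq\sum_tW_tf(x_t)^\top$ satisfies $\|J-\mathbf I\|\le1/2$, and*
$$\Big|\sum_tW_t\,\delta(x_t)\Big|\le C\ell^s\|\delta\|_{\mathcal H}\qquad\text{for all }\delta\in\mathcal H_\perp.$$

**Proof.** *(i)* Initially, $|c_Q|\le\bar\varphi$ by Bessel's inequality. At a hit, the updated vector $c_Q'$ satisfies
$$|c_Q'|^2\le|c_Q|^2-|\lambda_t||c_Q|+B_0^2\lambda_t^2\le|c_Q|^2-\tfrac12|\lambda_t||c_Q|.$$
Hence, $|c_Q'|\le|c_Q|-|\lambda_t|/4$. The $|\lambda_t|$ in a cell therefore sum to at most $4\bar\varphi$. The bound on each weight is immediate from (12).

*(ii)* For a unit vector $v$, the function $(v^\top u_Q)^2$ has mean one on $Q$ and is at most $B_0^2$. It is therefore at least $1/4$ on a fraction at least $3/(4B_0^2)$ of $Q$. Each time is thus a hit in $Q$ with conditional probability at least $p_1\ell^d$. By the Chernoff bound, there are at least $p_1n\ell^d/2$ hits, except with probability $\exp(-p_1n\ell^d/8)\le T^{-4}$.

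By (i), at most $4\bar\varphi n\ell^d/A=p_1n\ell^d/4$ hits have $|\lambda_t|=A/(n\ell^d)$. Each remaining hit multiplies $|c_Q|$ by at most $1-1/(8B_0^2)$. The final vector therefore satisfies $|c_Q|\le\bar\varphi T^{-s/d}\le\bar\varphi\ell^s$. A union bound covers all $j$ and the at most $T$ cells.

For a polynomial $\pi=v^\top u_Q$, the quadrature error on $Q$ is
$$\int_Q\varphi_j\pi-\sum_{t:\,x_t\in Q}W_{t,j}\pi(x_t)=\ell^dv^\top c_Q,$$
with the final $c_Q$, and $|v|\le\sup_Q|\pi|$. Together with (i), this gives, for every bounded Borel $g$ and every piecewise polynomial $\pi$ of degree at most $q$,
$$
\Big|\sum_tW_{t,j}g(x_t)-\int_\Omega\varphi_jg\Big|\le\bar\varphi\ell^s\|\pi\|_\ell+5\bar\varphi\|g-\pi\|_\ell. \tag{13}
$$
Apply (13) to $(\delta,\pi_\ell\delta)$ and to the entries of $(f,f_\ell)$, recalling that $\int\varphi\delta=0$ and $\int\varphi f^\top=\mathbf I$. $\square$

### 4.3 Estimator and error bounds

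For $t>n$, let $z_t\doteq y_t-\tilde g(x_t)=h(x_t)+e_t$. For each $j$ and each sign, apply Definition 1 to these residuals, with
$$w_t=\frac nA(\pm W_{t,j})_+,\qquad \sigma=T^{-s/d},\qquad \eta=T^{-2}.$$
Discarded samples have weight zero. Denote the results by $\hat\mu_j^\pm$, and define
$$
\hat\theta\doteq\tilde\theta+A\,J^\dagger(\hat\mu^+-\hat\mu^-), \tag{14}
$$
where $J^\dagger$ is the pseudoinverse. This estimator uses neither $P$, $\varepsilon$, nor $\alpha$. Its only information on the inputs is $p_0$.

**Theorem 2 (parameter error bound).** *Let Assumptions 1–3 hold and let $\bar g\in\mathcal G_\beta$. For large $T$, each of the following bounds holds with probability at least $1-1/T$.*

*(i) If Assumption 4 holds and $k=2$, then*
$$
|\hat\theta-\theta_\rho|\le C\sqrt{\log T}\;T^{-\frac{s+d/2}{\alpha s+d}}+C\Big(\frac{\log T}{T}\Big)^{s/d}. \tag{15}
$$

*(ii) If $k=\infty$, then, without Assumption 4,*
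$$
|\hat\theta-\theta_\rho|\le C(\log T)^{\frac2\alpha+\frac12}\;T^{-\frac{s'+d/2}{\alpha s'+d}}+C\Big(\frac{\log T}{T}\Big)^{s/d}. \tag{16}
$$

**Proof.** Condition on $\mathcal A_n$, on the event of Lemma 2. The function $h$ is then fixed, and $\|h\|_\infty+\varepsilon\le n$ for large $T$. Since the weights are causal, Theorem 1 applies with $h_t=h(x_t)$, and $h_t=0$ at discarded samples. Here $\tau$ is of order $\sqrt{\log T/T}$.

The targets $\mu_j^\pm$ satisfy
$$A(\mu^+-\mu^-)=\sum_tW_th(x_t)=Ja+\sum_tW_t\delta_0(x_t).$$
Hence, Lemma 3(ii) and (14) give
$$|\hat\theta-\theta_\rho|\le C\max_{j,\pm}|\hat\mu_j^\pm-\mu_j^\pm|+C\ell^s,$$
where $\ell^s\le C(\log T/T)^{s/d}$. The total failure probability is at most $(2+2n_\theta)T^{-2}\le1/T$.

*(i)* For large $T$, $\ell\le T^{-1/(\alpha s+d)}$. By Lemmas 3(i) and 2(i),
$$\|M_0\|_2^2\le A^{-1}\sum_t|W_{t,j}|\,h(x_t)^2\le C\|h\|_\ell^2\le Cr_T^2.$$
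Since $\sigma\le r_T$, Theorem 1 and Lemma 1(ii) bound each error $|\hat\mu_j^\pm-\mu_j^\pm|$ by $C(\tau r_T^{1-\alpha/2}+r_T^2)$. Now $T^{-1/2}r_T^{1-\alpha/2}=R_T$, and $r_T^2\le R_T$ because $s>d/2$.

*(ii)* By Lemma 2(ii),
$$2\|M_0\|_\infty+\sigma\le r\doteq C(\log T)^{2/\alpha}T^{-s'/(\alpha s'+d)}.$$
Theorem 1, Lemma 1(i), and Assumption 3 bound each error by $C\tau r^{1-\alpha/2}\log T$. This is the first term of (16). $\square$

Every exponent in (15) and (16) is strictly larger than both $1/2$ and $s/(\alpha s+d)$. Symmetry and tightness of the noise alone thus suffice to improve on $T^{-1/2}$ and on $r_T$.

**Remark 1 (unknown discrepancy bound).** If $\varepsilon$ is known and $\beta$ is not, replace (9) by the minimization of $\|\delta\|_{\mathcal H}$ subject to residuals bounded by $\varepsilon$. The solution satisfies $\|\tilde\delta\|_{\mathcal H}\le\|\Delta_\perp\|_{\mathcal H}$. Lemma 2 uses only the norm and residual bounds, so Theorem 2 remains valid for every $\beta\ge\|\Delta_\perp\|_{\mathcal H}$, with an estimator that does not use $\beta$.

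The construction also covers nonlinear parametrizations, which were left for future work in [1].

**Corollary 1 (nonlinear physical models).** *Let $\rho$ and $\mathcal H$ be as in Assumption 1, let Assumptions 2 and 3 hold, and let $\|\bar g\|_{\mathcal H}\le\beta$. Let $\theta\mapsto g_\theta$ be a $C^3$ map from a neighborhood of a compact set $\Theta$ into the bounded Borel functions with the supremum norm. Suppose that $\frac12\int(\bar g-g_\theta)^2\rho$ has a unique minimizer $\theta_\rho$ on $\Theta$, which is interior and has a positive definite Hessian. Then $\theta_\rho$ can be estimated with the bound (16) and, under Assumption 4, with the bound (15). The constants and the threshold on $T$ may depend on the model and on $\bar g$.*

**Proof.** Solve (9) over the ball of radius $\beta$ in $\mathcal H$. The proof of Lemma 2 applies with $a=0$.

By compactness and the implicit function theorem, the minimizer $\theta(g)$ of $\frac12\int(g-g_\theta)^2\rho$ is a $C^2$ function of $g$ in an $L^2$ neighborhood of $\bar g$. Its derivative is $h\mapsto\int\varphi_gh$, where
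$$\varphi_g=S_g^{-1}\,\nabla_\theta g_{\theta(g)}\,\rho$$
and $S_g$ is the Hessian at $\theta(g)$. The functions $\varphi_g$ are uniformly bounded near $\bar g$, and
$$\theta_\rho=\theta(\tilde g)+\int\varphi_{\tilde g}h+O(r_T^2).$$
Build the weights (12) for $\varphi_{\tilde g}$, which is fixed given $\mathcal A_n$. By (8) and (13), they approximate the last integral within $C\ell^s$. The proof of Theorem 2 then applies to the estimate $\theta(\tilde g)+A(\hat\mu^+-\hat\mu^-)$. $\square$

## 5 Best achievable accuracy

### 5.1 Minimax lower bound

Suppose that $P$ has a density $p$ such that
$$
\int\big(\sqrt{p(u-v)}-\sqrt{p(u)}\big)^2du\le c_2|v|^\alpha,\qquad v\in\mathbb R. \tag{17}
$$
The densities $(\varepsilon^2-u^2)_+^{\alpha-1}L(u)$, with $L$ even, positive, and $C^2$, satisfy Assumptions 3 and 4 as well as (17). For the latter, the points within $2|v|$ of an edge contribute $O(|v|^\alpha)$. The remaining points contribute at most $Cv^2\int_{|v|}^\infty w^{\alpha-3}dw=O(|v|^\alpha)$.

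**Theorem 3 (minimax lower bound).** *Let Assumption 1 and (17) hold, let every entry of $f$ belong to $\mathcal H$, and let $p_0\le1/2$. Fix $j$, a large $T$, and $\eta\in[1/T,1/200]$. For every estimator $\check\theta$, possibly depending on $P$, there are a map $\bar g\in\mathcal G_\beta$ and inputs satisfying Assumption 2 such that*
$$\Pr\Big(|\check\theta_j-\theta_{\rho,j}|\ge c\max\big\{\sqrt{\log(1/\eta)}\,R_T,\ T^{-s/d}\big\}\Big)>\eta.$$
*The bound with the first term holds already for independent uniform inputs. The same statements hold in the Hölder variant.*

**Proof.** *Step 1: two priors.* Partition $\Omega$ into $N=b^{-d}$ cubes, where $1/b$ is an integer. Fix a nonzero smooth $\zeta$ with compact support in $(0,1)^d$ and $0\le\zeta\le1$. Let $\zeta_Q$ be its rescaling to $Q$, multiplied by a sign chosen so that $a_Q\doteq\int\varphi_j\zeta_Q\ge0$.

We have $a_Q\le\bar\varphi/N$. Approximating $\varphi_j$ in $L^1$ by continuous functions shows that $\sum_Qa_Q\to\|\varphi_j\|_{L^1}\int\zeta$ as $b\to0$. This limit is positive, since $\int\varphi_jf_j=1$. Thus $\sum_Qa_Q\ge c_3>0$ for small $b$.

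For $\xi\in\{0,1\}^N$, let
$$g_\xi\doteq\gamma b^s\sum_Q\xi_Q\zeta_Q.$$
Scaling at integer orders and interpolation give $\|g_\xi\|_{\mathcal H}\le C\gamma$. Since the entries of $f$ belong to $\mathcal H$,
$$
\|g_\xi-f^\top\vartheta_\rho(g_\xi)\|_{\mathcal H}\le C\gamma. \tag{18}
$$
Hence, $g_\xi\in\mathcal G_\beta$ for a sufficiently small constant $\gamma$.

Under the priors $\Pi_\pm$, let the $\xi_Q$ be independent Bernoulli variables with mean $\frac12\pm u$, where $0<u\le1/4$. The target is $\gamma b^s\sum_Q\xi_Qa_Q$. Set $E\doteq\gamma b^suc_3/2$. The two prior means of the target are at least $4E$ apart. By Hoeffding's inequality, the target is within $E$ of its mean, except with probability $2\exp(-c_4Nu^2)$, where $c_4=c_3^2/(2\bar\varphi^2)$ does not depend on $\gamma$.

Suppose that an estimator has error below $E$ with probability at least $1-\eta$, for every $\xi$. Thresholding it at the midpoint of the two means gives a test between the priors whose two error probabilities sum to at most
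$$
2\eta+4\exp(-c_4Nu^2). \tag{19}
$$

*Step 2: the noise term.* Take independent uniform inputs, $1/b=\lceil T^{1/(\alpha s+d)}\rceil$, and $u^2=\log(1/\eta)/(c_4N)$. For large $T$, $u\le1/4$, and (19) equals $6\eta$.

Given the inputs, the outputs in different cubes are independent under each prior. In a cube containing $n_Q$ inputs, let $q_0$ and $q_1$ be their joint densities for $\xi_Q=0$ and $\xi_Q=1$. Let $q_\pm$ be the two mixtures. Since $q_+-q_-=2u(q_1-q_0)$ and $q_-\ge(q_0+q_1)/4$, the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(q_+\|q_-)\le\int\frac{(q_+-q_-)^2}{q_-}\le32u^2\int(\sqrt{q_1}-\sqrt{q_0})^2\le32c_2u^2n_Q(\gamma b^s)^\alpha.
$$
The last inequality uses (17) and the subadditivity of the squared Hellinger distance over products.

Since $Tb^{\alpha s}\le N$, the total divergence is at most $(32c_2/c_4)\gamma^\alpha\log(1/\eta)$. This is at most $\frac12\log(1/\eta)$ for small $\gamma$. By the Bretagnolle–Huber inequality [18, Lemma 2.6], the error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})\ge\frac12\sqrt\eta>6\eta$. This contradicts (19). Here $E\ge c\sqrt{\log(1/\eta)}\,R_T$.

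*Step 3: the input term.* Take $1/b=\lceil(8T)^{1/d}\rceil$ and $u=1/4$, so that $E\ge cT^{-s/d}$. Under either prior, the number $S$ of ones in $\xi$ lies in $[T,N-T]$ with probability tending to one. When it does not, use uniform inputs. When it does, generate each input as follows.

Draw a cube uniformly. If it has already been visited, keep it. Otherwise, toss a fair coin and replace the cube by a uniformly chosen unvisited cube whose label $\xi_Q$ equals the outcome. Then draw $x_t$ uniformly in the selected cube. Both labels remain available for all $T$ steps. Every cube has conditional probability at least $1/(2N)$, so Assumption 2 holds.

Given $S$, the visited cubes, and their labels, the labels of the unvisited cubes are exchangeable. Each newly visited cube is therefore uniform among the unvisited ones, and its label is an independent fair coin. Thus, the law of the data is the same for all $S\in[T,N-T]$. The total variation distance between the data laws under the two priors tends to zero, whereas (19) is at most $1/100+o(1)$. This is again a contradiction. $\square$

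Combining Theorems 2 and 3 gives the following result.

**Corollary 2 (best achievable accuracy).** *Let Assumptions 3 and 4 and the hypotheses of Theorem 3 hold. Let $\operatorname{err}^\star_T$ be the infimum of the error bounds that an estimator knowing $P$ can guarantee with probability at least $1-1/T$, over $\mathcal G_\beta$ and all inputs satisfying Assumption 2. Then*
$$\lim_{T\to\infty}\frac{-\log\operatorname{err}^\star_T}{\log T}=\min\Big\{\frac{2s+d}{2\alpha s+2d},\ \frac sd\Big\}.$$
*If $2\alpha s^2>d^2$, then, for large $T$,*
$$c\sqrt{\log T}\,R_T\le\operatorname{err}^\star_T\le C\sqrt{\log T}\,R_T.$$
*The estimator (14), with $k=2$, attains these rates without knowing $P$.*

Indeed, $2\alpha s^2>d^2$ is exactly the condition for the first exponent to be the smaller one. In the Hölder variant, (16) attains the same optimal exponent for every noise law satisfying Assumption 3, including laws with atoms or without a density.

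### 5.2 Comparison with feasible sets and linear estimators

The feasible set $\mathcal S_\perp$ of [1], for the exact noise bound, collects the parameters $\vartheta_\rho(g)$ of all $g\in\mathcal G_\beta$ whose residuals are bounded by $\varepsilon$.

**Proposition 1 (polynomial gaps).** *Let Assumptions 1–4 hold, and fix $j$.*

*(i) If the entries of $f$ belong to $\mathcal H$ and $\|\Delta_\perp\|_{\mathcal H}<\beta$, then the width of $\mathcal S_\perp$ along $\theta_j$ is at least $cr_T$ with probability tending to one. Here $c$ also depends on $\beta-\|\Delta_\perp\|_{\mathcal H}$.*

*(ii) Suppose that the inputs are independent of the noise. Let the coefficients $v_t$ depend only on the inputs and satisfy $\sum_tv_tf_j(x_t)=1$. Then the estimate $\sum_tv_ty_t$ of $\theta_{\rho,j}$ has error at least $cT^{-1/2}$ with probability at least $c$.*

**Proof.** *(i)* Use the functions $g_\xi$ above, with $b$ as in Step 2. The number of times with $|e_t|>\varepsilon-\gamma b^s$ is binomial, with mean at most $C\gamma^\alpha N$. With probability tending to one, it is at most $2C\gamma^\alpha N$.

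Set $\xi_Q=0$ in the cubes that contain such a sample, and $\xi_Q=1$ elsewhere. The map $\bar g+g_\xi$ has residuals bounded by $\varepsilon$. By (18), it belongs to $\mathcal G_\beta$ for small $\gamma$. Its $j$-th canonical parameter exceeds that of $\bar g$ by at least $\gamma b^s(c_3-2C\gamma^\alpha\bar\varphi)$, which is at least $cr_T$ for small $\gamma$.

*(ii)* The Cauchy–Schwarz inequality gives $|v|\ge cT^{-1/2}$. Given the inputs, the error is a constant plus $\sum_tv_te_t$. This sum is symmetric, has variance at least $c|v|^2$, and has fourth moment at most $3\varepsilon^4|v|^4$. The claim follows from symmetry and the Paley–Zygmund inequality. $\square$

Item (ii) includes least squares and the kernel estimators of [1], when their hyperparameters do not depend on the outputs. It is compatible with their worst-case analysis, where the noise may be chosen adversarially. Item (i) concerns the width of the feasible set, and particular points of that set may be more accurate. It shows that a bound valid for every admissible noise sequence is polynomially wider than the error attainable at confidence $1-1/T$.

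## 6 Implementation

**Algorithm 1 (identification by residual symmetrization).** The inputs are the data, $f$, $\rho$, the kernel and its order $s$, and the bounds $\beta$ and $p_0$.

1. Solve (9) on the first half of the data.
2. Compute the weights (12) and the matrix $J$ in one pass over the remaining inputs.
3. Compute the $2n_\theta$ symmetrizers of Definition 1 from the remaining residuals.
4. Return $\hat\theta$ from (14).

Let $Y$, $F$, and $\mathbf K_\perp$ be the output vector, the regressor matrix, and the orthogonalized kernel matrix of the first half. By [1, Proposition 3(i)], Step 1 is the second-order cone program
$$\min_{\theta,\omega}\ \|Y-F\theta-\mathbf K_\perp\omega\|_\infty\quad\text{subject to}\quad\omega^\top\mathbf K_\perp\omega\le\beta^2.$$
In Step 3, each constraint (5) reads $X^++X^--9\tau^2\le2\sqrt{X^+X^-}$, where $X^\pm$ are nonnegative linear functions of the masses of $D$. These constraints are also second-order cone representable. For $k=2$, the squared objective is linear in the masses. For $k=\infty$, one bisects on the support radius.

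For fixed $s$ and $d$, these programs have size polynomial in $T$. The grid and the numerical constants were chosen to simplify the proofs, and no claim is made about performance on short data records.

## 7 Conclusion

This paper determined the minimax rate for the canonical physical parameter under persistent bounded symmetric noise. The rate is attained from closed-loop data, and knowing the noise law does not improve it. It is polynomially faster than both the rate of linear estimation and the width of the feasible set. The agreement between set-membership width and optimal accuracy, known for parametric linear systems, therefore fails in the presence of a nonparametric discrepancy.

Three questions remain open. The bounds differ by a logarithmic factor when $2\alpha s^2\le d^2$. For RKHS balls, the optimal exponent without Assumption 4 is only bracketed by (16) and Theorem 3. Finally, the construction relies on symmetry and does not determine the best accuracy under unknown asymmetric noise.
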